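# Initialization Sets the Restricted Isometry Threshold of the Support Exploration Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Support Exploration Algorithm (SEA) of Mohamed, Malgouyres, Emiya and Chaux applies the straight-through estimator to sparse recovery. For $s$-sparse vectors, their guarantee requires a restricted isometry constant $\delta=O(s^{-3/2})$. We show that when SEA selects $k\ge 2s$ indices, the admissible $\delta$ is governed by the initialization. Consider vectors with energy $O(s)$ and nonzero magnitudes at least $1$, and let $k\le s^{3/2}$. The threshold is $\Theta(\sqrt k/s)$ for the worst initialization and $\Theta((\sqrt k/s)^{1/3})$ for the zero initialization. Starting from the indicator of a set that avoids the support, $\delta\le 1/16$ suffices with $k=O(s\log s)$. Finally, after zero columns are appended to the matrix, SEA recovers every $s$-sparse vector with $k=O(\kappa s)$, for any restricted condition number $\kappa$.

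## 1 Introduction

**Straight-through estimator.** To minimize $F(H(\mathcal X))$ with $H$ piecewise constant, the straight-through estimator (STE) updates $\mathcal X$ with the gradient of $F$ at $H(\mathcal X)$ [2, 3]. Mohamed et al. [1] take for $H$ the least-squares fit on the $k$ largest entries of $\mathcal X$, and call the resulting method SEA.

**Sparse support recovery.** One observes $y=Ax^*+e$, where $A\in\mathbb R^{m\times n}$ and the support $S^*$ of $x^*$ satisfies $1\le|S^*|\le s\le k$. As in [1], recovery means finding a set of at most $k$ indices that contains $S^*$.

The main theorem of [1] needs a restricted isometry constant that decays quickly with $k$. Its authors point out that competing algorithms only need a universal constant, and they ask for a theory covering coherent matrices.

**Contributions.** We prove four recovery theorems, all allowing noise. The table specializes them to $e=0$ and nonzero magnitudes in $[1,2]$, the range used in the experiments of [1]. The last column is the resulting number of Gaussian measurements, up to a factor $O(\log(\mathrm en/s))$.

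| Result | Initialization | $k$ | Sufficient $\delta_{2k+1}$ | Measurements |
|---|---|---|---|---|
| [1] | any | $s$ | $\asymp s^{-3/2}$ | $s^4$ |
| Theorem 4.1 | any | $2s$ | $\asymp s^{-1/2}$ | $s^2$ |
| Theorem 4.2 | zero | $2s$ | $\asymp s^{-1/6}$ | $s^{4/3}$ |
| Theorem 4.3 | indicator avoiding $S^*$ | $O(s\log s)$ | $1/16$ | $s\log s$ |
| Theorem 4.4 | indicator of added zero columns | $O(s)$ | any fixed value below $1$ | $s$ |

Theorem 4.5 constructs instances on which SEA never recovers. They give the matching bounds announced in the abstract.

**Organization of the article.** Section 2 reviews related work and Section 3 recalls SEA. Section 4 states and discusses the results, and Section 5 concludes. The proofs are in Appendices A to C.

## 2 Related Works

**On the STE.** Most analyses concern quantized networks. They address the population risk [4], sample complexity [5] or high-dimensional dynamics [6]. For SEA, the best published guarantee we know of is that of [1].

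**Support recovery models and algorithms.** Hard Thresholding Pursuit succeeds under a constant restricted isometry condition [7]. So does Orthogonal Matching Pursuit when it selects $30s$ indices [8]. With restricted condition number $\kappa$, regularized hard thresholding needs $O(\kappa s)$ indices [9]. Inverse scale space methods [10, 11] also select indices through accumulated gradients. The method of Theorem 4.4 is a close relative of the greedy flow of Moeller and Zhang [11].

**Position of the article.** From [1] we take the splitting of the gradient into an oracle update and an error, the fact that the gradient vanishes on the current support, and the treatment of the best iterate. Lemma A.1 uses the standard fact that projecting out columns preserves restricted isometry [12]. The proof of Theorem 4.1 follows the pattern of the perceptron bound [13], and the contraction in Theorem 4.3 resembles that of [7]. What we add is the control of the $k$-th largest magnitude of $\mathcal X^t$, together with counterexamples showing when it cannot be controlled.

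## 3 Method

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $v_J$ and $A_J$ for restrictions to the indices or columns in $J$, and $\mathbf 1_J$ for the indicator of $J$. The constant $\delta_l$ is the least number such that $|\|Av\|^2-\|v\|^2|\le\delta_l\|v\|^2$ for all $l$-sparse $v$. A matrix with independent $\mathcal N(0,1/m)$ entries has $\delta_l\le\delta$ with high probability when $m\ge C\delta^{-2}l\log(\mathrm en/l)$ [14, Chapter 9].

Fix $a$ with $0<a\le\min_{i\in S^*}|x_i^*|$ and set
$$
\rho=\frac{\|x^*\|}{a},\qquad p=k-s+1,\qquad \varepsilon=\delta_{2k+1}+\sqrt{1+\delta_{2k+1}}\,\frac{\|e\|}{a}.
$$
The columns of $A$ need not be normalized.

### 3.2 The Support Exploration Algorithm

Given $\mathcal X^0$ and $\eta>0$, SEA iterates
$$
S^t=\operatorname{largest}_k(\mathcal X^t),\qquad x^t_{S^t}=A_{S^t}^\dagger y,\qquad \mathcal X^{t+1}=\mathcal X^t+\eta A^\top(y-Ax^t),
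$$
with $x^t=0$ outside $S^t$. The set $S^t$ consists of the $k$ indices of largest magnitude. Ties go to the higher index, as in [1]. The output is the iterate with the smallest residual.

We call the $k$-th largest magnitude of $\mathcal X^t$ the *selection level* $\theta_t$, and we define
$$t^*=\inf\{t:S^*\subseteq S^t\}.$$

## 4 Theoretical Analysis

Theorem 4.1 of [1] assumes unit columns, $\delta_{2k+1}<1$ and, with $a=\min_{i\in S^*}|x^*_i|$,
$$
\alpha_k^{RIP}\|x^*\|+\gamma_k^{RIP}\|e\|<\frac a{2k}. \tag{1}
$$
Its constants satisfy $\alpha_k^{RIP}\ge\delta_{2k+1}$ and $\gamma_k^{RIP}\ge1+\delta_{2k+1}$. It then bounds $t^*$ for all $\mathcal X^0$ and $\eta$.

Our theorems also bound $t^*$. Lemma A.2 turns these bounds into guarantees on the output. In particular, if $\varepsilon<1/2$ and iteration $t^*$ is performed, the support of the output contains $S^*$ and its error is at most $\|e\|/\sqrt{1-\delta_{2k+1}}$.

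**Theorem 4.1 (Recovery, any initialization).** *Let $\Lambda=\min\{s,\|x^*\|_\infty/a\}^{1/2}$ and assume*
$$\gamma:=1-\varepsilon\big(\Lambda+s/\sqrt p\big)>0.$$
*Then, for all $\mathcal X^0$ and $\eta>0$,*
$$t^*\le\frac{2s\|\mathcal X^0\|_\infty/\eta+\|x^*\|_1+s\varepsilon\|x^*\|}{\gamma a}.$$

Condition (1) gives $\varepsilon<1/(2k)$, so it implies $\gamma>0$. Moreover, a larger $k$ tightens the bound on $\varepsilon$ that (1) imposes, whereas it relaxes ours.

**Theorem 4.2 (Recovery, cold start).** *Assume $\mathcal X^0=0$, $\varepsilon\le1/4$ and*
$$7\varepsilon\rho+22\varepsilon^3\rho^2\le\sqrt p. \tag{2}$$
*Then $t^*\le k$ for all $\eta>0$.*

The cube has a simple origin. While the selection level is low, only a fraction $O(\varepsilon^2)$ of the energy of $x^*$ is missed more than once. These repeated misses move the false coordinates through one further factor $\varepsilon$.

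The next result holds the selection level fixed. It uses a *reservoir* of coordinates that all start at the same value.

**Theorem 4.3 (Recovery, constant RIP).** *Let $D=\{n-k+1,\dots,n\}$. Assume $D\cap S^*=\emptyset$, $\mathcal X^0=\mathbf 1_D$, $\eta\ge4/a$ and $\varepsilon\le1/4$. If an integer $T\ge1$ satisfies*
$$(2\varepsilon)^T\rho<1\qquad\text{and}\qquad k>T\big(s+4\varepsilon^2\eta^2\|x^*\|^2\big),$$
*then $t^*\le T$.*

When $n\gg sk$, the condition $D\cap S^*=\emptyset$ requires no knowledge of $S^*$. After a random permutation of the columns, it holds with probability at least $1-sk/n$. If $n\ge(s+1)k$, one can also make $s+1$ runs, placing disjoint blocks of columns last, and keep the best iterate. One block avoids $S^*$, so this works for every support.

Both the disjointness condition and the dependence of $k$ on $\rho$ disappear when the reservoir consists of zero columns. This needs no extra measurement, but it changes the input of SEA: in effect, it puts a floor under the selection level.

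**Theorem 4.4 (Recovery, any conditioning).** *Assume $\alpha\|v\|^2\le\|Av\|^2\le\beta\|v\|^2$ for all $(k+s)$-sparse $v$, and*
$$\sigma:=\sqrt\alpha-2\|e\|/a>0,\qquad k\ge25\beta s/\sigma^2.$$
*Run SEA on $[A,\,0_{m\times k}]$, with $\mathcal X^0$ the indicator of the added columns and $0<\eta\le\sqrt s/(2\sqrt\beta\|y\|)$. Then $t^*\le5\sqrt s/(\sigma^2\eta a)$, and at most $k$ distinct supports are explored up to time $t^*$.*

Without noise the condition reads $k\ge25\kappa s$, where $\kappa=\beta/\alpha$. This is the order obtained in [9] for a different algorithm, and it allows strongly correlated columns.

The proofs of Theorems 4.1 to 4.4 are in Appendix B. We now turn to the limits of SEA.

**Theorem 4.5 (Failure).** *Let $120/\sqrt k\le\delta<1$. For each statement below, there exist a matrix $A$ with unit columns and $\|A^\top A-I\|\le\delta$, and a vector $x^*$ with at most $60\sqrt k/\delta$ nonzero entries, all at least $1$, such that the statement holds with $e=0$ for every $\eta>0$.*

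1. *$\|x^*\|_\infty\le2$, and $t^*=\infty$ for some $\mathcal X^0$.*
2. *$\delta^3\|x^*\|^2\le1500\sqrt k$, and $t^*=\infty$ for $\mathcal X^0=0$.*

The proof is in Appendix C. False coordinates are selected, and hence frozen, at the moments when they would otherwise fall behind. They therefore raise the selection level forever.

To compare the initializations, let $\mathcal C_s$ be the set of $s$-sparse vectors with nonzero magnitudes at least $1$ and $\|x\|^2\le4s$. It contains all $s$-sparse vectors with nonzero magnitudes in $[1,2]$.

**Corollary 4.6 (Thresholds).** *Let $2s\le k\le s^{3/2}$, $\lambda=\sqrt k/s$ and $a=1$.*

1. *If $\varepsilon\le\lambda/3$, SEA recovers every $x^*\in\mathcal C_s$ from every initialization. When $60\lambda<1$, this can fail with $e=0$ and $\delta_{2k+1}\le60\lambda$.*
2. *If $\varepsilon\le\lambda^{1/3}/16$, SEA recovers every $x^*\in\mathcal C_s$ from $\mathcal X^0=0$. When $8\lambda^{1/3}<1$, this can fail with $e=0$ and $\delta_{2k+1}\le8\lambda^{1/3}$.*
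3. *If $\varepsilon\le1/16$ and $k\ge s(3+\frac13\log_2s)$, SEA with $\mathcal X^0=\mathbf 1_D$ and $\eta=4$ recovers every $x^*\in\mathcal C_s$ that vanishes on $D$, with $t^*\le\frac43+\frac16\log_2s$.*

## 5 Conclusions and Perspectives

On $\mathcal C_s$ with $k=2s$, the restricted isometry threshold of SEA has order $s^{-1/2}$ for the worst initialization and $s^{-1/6}$ for the cold start. A reservoir initialization reaches a universal constant, at the price of a logarithmic factor in $k$.

We claim no optimality for $k<2s$. The cold-start counterexample has one large entry, so it does not settle the threshold for magnitudes in $[1,2]$. Our counterexamples are also designed matrices, and the cold start may need fewer Gaussian measurements than the table gives.

## A Preliminaries

Let $M_t=S^*\setminus S^t$ be the set of indices *missed* at time $t$. Let $u^t$ equal $x^*$ on $M_t$ and $0$ elsewhere. Set
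$$r^t=y-Ax^t,\qquad g^t=A^\top r^t,\qquad b^t=g^t-u^t.$$
By the normal equations, $g^t$ and $b^t$ vanish on $S^t$. Thus selected coordinates do not move, and $\theta_t$ is nondecreasing. An index with $|\mathcal X^t_j|>\theta_t$ is always selected.

If $t<t^*$, then $\|u^t\|\ge a$ and $|S^t\setminus S^*|\ge p$. Hence
$$
\sqrt p\,\theta_t\le\|\mathcal X^t_J\|\quad\text{for some $J$ disjoint from $S^*$ with $|J|=p$.}\tag{3}
$$

**Lemma A.1.** *If $t<t^*$, $J\cap S^*=\emptyset$ and $|J|\le p$, then $\|b^t_{S^*\cup J}\|\le\varepsilon\|u^t\|$. In particular, $\|g^t_J\|\le\varepsilon\|u^t\|$.*

*Proof.* Write $\delta=\delta_{2k+1}$ and $U=(S^*\cup J)\setminus S^t$, so that $|U\cup S^t|\le2k+1$. Let $P$ be the orthogonal projector onto $(\operatorname{range}A_{S^t})^\perp$. For $v\in\mathbb R^U$,
$$\|PA_Uv\|^2=\min_w\|A_Uv+A_{S^t}w\|^2\in\big[(1-\delta)\|v\|^2,\ (1+\delta)\|v\|^2\big].$$
Therefore $\|A_U^\top PA_U-I\|\le\delta$. Since $r^t=P(A_Uu^t_U+e)$,
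$$b^t_U=(A_U^\top PA_U-I)u_U^t+A_U^\top Pe.$$
Its norm is at most $\delta\|u^t\|+\sqrt{1+\delta}\,\|e\|\le\varepsilon\|u^t\|$. ∎

**Lemma A.2.** *Assume $\|Av\|^2\ge\alpha\|v\|^2$ for all $(k+s)$-sparse $v$, and $2\|e\|<\sqrt\alpha\,a$. If iteration $t^*$ is performed, the output $\hat x$ satisfies $S^*\subseteq\operatorname{supp}\hat x$ and $\|\hat x-x^*\|\le\|e\|/\sqrt\alpha$.*

*Proof.* We have $\|y-A\hat x\|\le\|r^{t^*}\|\le\|e\|$. So $\|\hat x-x^*\|\le2\|e\|/\sqrt\alpha<a$, which gives the inclusion. On the set $S$ used to compute $\hat x$, we then have $\hat x_S-x_S^*=A_S^\dagger e$. ∎

The hypotheses hold with $\alpha=1-\delta_{2k+1}$ when $\varepsilon<1/2$. They also hold in Theorem 4.4, where the added columns receive zero coefficients.

## B Proofs of the Recovery Theorems

### B.1 Proof of Theorem 4.1

Let $T$ be an integer with $1\le T\le t^*$. Put $B=\|\mathcal X^0\|_\infty$ and $W=\eta\sum_{t<T}\|u^t\|_1\ge\eta aT$. By (3) and Lemma A.1,
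$$\theta_t\le B+\varepsilon W/\sqrt p\qquad(t<T).$$
If $i\in S^*$ is never missed before $T$, then $|\mathcal X_i^T|\le B$. If it is last missed at time $t<T$, then $|\mathcal X_i^T|\le\theta_t+\eta(|x_i^*|+\varepsilon\|x^*\|)$. Hence
$$\|\mathcal X^T_{S^*}\|_1\le sB+s\varepsilon W/\sqrt p+\eta(\|x^*\|_1+s\varepsilon\|x^*\|).$$

Next, $\sqrt{|M_t|}\,\|u^t\|\le\Lambda\|u^t\|_1$. This follows from $|M_t|\le s$ and $\|u^t\|\le\|u^t\|_1$ for the first term in $\Lambda$. For the second, use $|M_t|\le\|u^t\|_1/a$ and $\|u^t\|^2\le\|x^*\|_\infty\|u^t\|_1$. Lemma A.1 now gives
$$\sum_{i\in S^*}\operatorname{sign}(x_i^*)\,g_i^t\ge\|u^t\|_1-\|b^t_{M_t}\|_1\ge(1-\varepsilon\Lambda)\|u^t\|_1.$$
Summing over $t<T$ yields $\|\mathcal X^T_{S^*}\|_1\ge(1-\varepsilon\Lambda)W-sB$. The two bounds together give
$$\gamma\eta aT\le\gamma W\le2sB+\eta(\|x^*\|_1+s\varepsilon\|x^*\|).\qquad∎$$

### B.2 Proof of Theorem 4.2

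The supports do not depend on $\eta$, so take $\eta=1$. Let $T$ be an integer with $1\le T\le t^*$ and
$$\theta_t\le a/4\quad\text{for all }t<T.\tag{4}$$
We show that $T\le k$, and that $\theta_T\le a/4$ if $T<t^*$. Since $\theta_0=0$, the theorem follows by induction.

*Step 1: repeated misses.* A *miss* is a pair $(i,t)$ with $t<T$ and $i\in M_t$. It is *repeated* if $i$ was missed earlier. Give it the weight $|x_i^*|^2$. Let $E=\sum_{t<T}\|u^t\|^2$ be the total weight, and $E'$ the weight of the repeated misses.

If a miss satisfies $|b_i^t|<|x_i^*|/2$, then
$$|\mathcal X_i^{t+1}|>|x_i^*|/2-a/4\ge a/4.$$
By (4), $i$ is then not missed again before $T$. So any miss followed by another miss of the same index has $|x_i^*|^2\le4|b_i^t|^2$. Charging each repeated miss to the preceding miss of its index, Lemma A.1 gives $E'\le4\varepsilon^2E$. Since $E\le\|x^*\|^2+E'$ and $\varepsilon\le1/4$,
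$$E\le\tfrac43\|x^*\|^2,\qquad E'\le\tfrac{16}3\varepsilon^2\|x^*\|^2.$$
Every $t<T$ has a miss. Using (2), $T\le s+E'/a^2<s+p=k+1$.

*Step 2: the selection level.* Let $t_1$ be the first $t<T$ with $\theta_t>0$, or $T-1$ if there is none.

Before time $t_1$, every nonzero coordinate is selected. So the vectors $g^t$ with $t<t_1$ have disjoint supports.

If $\theta_{t_1}>0$, every index of $S^*$ not missed before $t_1$ still has value $0$, and is missed at $t_1$. So all misses after $t_1$ are repeated, and
$$\sum_{t_1<t<T}\|u^t\|\le\sum_{t_1<t<T}\|u^t\|^2/a\le E'/a.$$
For $J$ disjoint from $S^*$ with $|J|=p$, Lemma A.1 gives
$$
\begin{aligned}
\|\mathcal X_J^T\|&\le\varepsilon\Big(\sum_{t<t_1}\|u^t\|^2\Big)^{1/2}+\varepsilon\|u^{t_1}\|+\varepsilon E'/a\\
&\le\varepsilon\sqrt{2E}+\varepsilon E'/a\ \le\ \frac a4\big(7\varepsilon\rho+22\varepsilon^3\rho^2\big).
\end{aligned}
$$
If $T<t^*$, then (2) and (3) give $\theta_T\le a/4$. ∎

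### B.3 Proof of Theorem 4.3

Put $Q=4\varepsilon^2\eta^2\|x^*\|^2$, so that $Q<k-s<p$. Suppose $t^*>T$. We prove by induction on $t\le T$ that:

1. $|\mathcal X_j^t|>1$ for all $j\in S^t\setminus D$;
2. $|S^t\setminus D|\le s+Q$;
3. $\theta_t=1$;
4. $\|u^t\|\le(2\varepsilon)^t\|x^*\|$.

These hold at $t=0$, since $S^0=D$. Assume that they hold before time $t$.

*Property 1.* The $k$ indices of $S^{t-1}$ keep their values. Each has magnitude above $1$, or has magnitude $1$ and lies in $D$. Since $D$ wins ties, they all outrank any $j\notin D$ with $|\mathcal X_j^t|\le1$.

*Property 2.* If $J\subseteq S^t\setminus(D\cup S^*)$ and $|J|\le p$, then
$$\sqrt{|J|}\le\|\mathcal X^t_J\|\le\eta\varepsilon\sum_{\tau<t}\|u^\tau\|\le2\eta\varepsilon\|x^*\|=\sqrt Q.$$
As $Q<p$, the whole set $S^t\setminus(D\cup S^*)$ has at most $Q$ elements.

*Property 3.* For $1\le\tau\le t$ we have $|D\setminus S^\tau|=|S^\tau\setminus D|\le s+Q$. Since $t(s+Q)<k$, some index of $D$ belongs to all of $S^0,\dots,S^t$. Its value is still $1$. Thus $\theta_t\le1$, while $\theta_t\ge\theta_0=1$.

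*Property 4.* Let $i\in M_t$. Then $|\mathcal X_i^t|\le1$ and $i\notin D$. Property 1 at time $t-1$ forces $i\in M_{t-1}$, so $|\mathcal X_i^{t-1}|\le1$ as well. Hence
$$|x_i^*+b_i^{t-1}|\le2/\eta\le|x_i^*|/2,$$
and $|x_i^*|\le2|b_i^{t-1}|$. Lemma A.1 gives $\|u^t\|\le2\varepsilon\|u^{t-1}\|$.

At $t=T$ we obtain $\|u^T\|<a$, which contradicts $t^*>T$. ∎

### B.4 Proof of Theorem 4.4

Let $I_t=\{j\le n:|\mathcal X_j^t|>1\}$, so that $I_0=\emptyset$. The added coordinates stay equal to $1$ and win ties. Hence, whenever $|I_t|<k$, the set $S^t$ consists of $I_t$ and the last $k-|I_t|$ indices, and $I_t\subseteq I_{t+1}$.

Let $T$ be an integer with $1\le T\le t^*$ and $|I_t|<k$ for all $t<T$. By induction, it suffices to prove $|I_T|<k$ and $T\le5\sqrt s/(\sigma^2\eta a)$.

Before time $T$, an index $i\in S^*$ is missed exactly at the times $0,\dots,c_i-1$, for some $1\le c_i\le T$. Define
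$$w_i=\eta c_i|x_i^*|,\qquad z=\eta\sum_{t<T}r^t,\qquad \Phi=\eta^2\sum_{t<T}(2t+1)\langle x^*,g^t\rangle.$$

*Lower bound on $\Phi$.* The residuals are the projections of $y$ onto decreasing subspaces. So $\langle r^t,r^{t'}\rangle=\|r^{t'}\|^2$ for $t\le t'<T$.

Put $\sigma'=\sqrt\alpha-\|e\|/a\ge\sigma$. Then $\|r^t\|\ge\sqrt\alpha\|u^t\|-\|e\|\ge\sigma'\|u^t\|$. Using $\sum_{t<c}(2t+1)=c^2$, we get
$$\|z\|^2=\eta^2\sum_{t<T}(2t+1)\|r^t\|^2\ge\sigma'^2\|w\|^2.\tag{5}$$
Since $\|r^t\|\ge\sigma'a$,
$$\langle x^*,g^t\rangle=\|r^t\|^2-\langle e,r^t\rangle\ge\frac\sigma{\sigma'}\|r^t\|^2.$$
Therefore $\Phi\ge(\sigma/\sigma')\|z\|^2\ge\sigma\|z\|\|w\|$.

*Upper bound on $\Phi$.* Summation by parts gives
$$\Phi=\eta\sum_{i\in S^*}x_i^*\Big((2c_i-1)\mathcal X_i^{c_i}-2\sum_{t=1}^{c_i-1}\mathcal X_i^t\Big).$$
Put $\xi_i=g_i^{c_i-1}$. We have $|\mathcal X_i^t|\le1$ for $t<c_i$, and $|\mathcal X_i^{c_i}|\le1+\eta|\xi_i|$. So $\Phi\le\|w\|(4\sqrt s+2\eta\|\xi\|)$.

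If $c_i<T$, then $\xi_i=\langle A_i,r^{c_i-1}-r^{c_i}\rangle$. Otherwise $\xi_i=\langle A_i,r^{T-1}\rangle$. The vectors $r^0-r^1,\dots,r^{T-2}-r^{T-1},r^{T-1}$ are orthogonal and sum to $y$. Grouping the indices by the value of $c_i$ gives $\|\xi\|^2\le\beta\|y\|^2$. By the choice of $\eta$, $\Phi\le5\sqrt s\|w\|$.

*Conclusion.* The two bounds give $\|z\|\le5\sqrt s/\sigma$. If $I_T$ contained a set $J$ of size $k$, we would have
$$k<\|A_J^\top z\|^2\le25\beta s/\sigma^2\le k.$$
So $|I_T|<k$. Finally, some $c_i$ equals $T$, and (5) gives $\eta aT\le\|w\|\le5\sqrt s/\sigma^2$. ∎

## C Proofs of Theorem 4.5 and Corollary 4.6

We first prescribe a trajectory, and then build a Gram matrix that produces it. Let $N$ be the least even integer with $N\ge56\sqrt k/\delta$, and let $q=k-N$. Then
$$N+1\le60\sqrt k/\delta\le k/2\le q.$$
The true indices are $o$ and $0,\dots,N-1$. The false indices are $(j,+)$ and $(j,-)$ for $1\le j\le q$. For tie-breaking, we order them as
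$$o\ <\ 1<\dots<N-1\ <\ \text{all }(j,-)\ <\ 0\ <\ \text{all }(j,+).$$

### C.1 The Trajectory

Take a $q\times(N/2)$ submatrix of a Sylvester–Hadamard matrix of order in $[q,2q)$, and index its columns modulo $N/2$. Replace columns $-1,0,1,2$ by the constant columns $-1,1,-1,1$. The resulting sign matrix $\Omega=(\omega_{j,\ell})$ satisfies $\|\Omega\|^2\le2q+4q=6q$.

Define $N$-periodic sequences by
$$v_j(2\ell)=\omega_{j,\ell},\qquad v_j(2\ell+1)=\tfrac12(\omega_{j,\ell+1}-3\omega_{j,\ell}).$$
They take values in $\{\pm1,\pm2\}$ and sum to zero over a period. A value $\pm2$ is followed by $\pm1$, and a value $\pm1$ is followed by one of the opposite sign. So each positive part $(\pm v_j)_+$ drops by exactly $1$ whenever it is nonzero.

Let $\chi(\tau)$ be $1$ if $\tau\equiv0$, $-1$ if $\tau\equiv4$, and $0$ otherwise, with congruences modulo $N$. For $\tau\ge0$ set
$$
\begin{aligned}
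Z_i(\tau)&=\min\{l\ge\tau:\ l\equiv i\}\qquad(0\le i<N),\\
Z_{j,+}(\tau)&=\tau-1+(v_j(\tau))_+,\\
Z_{j,-}(\tau)&=\tau-1+(-v_j(\tau))_++\chi(\tau).
\end{aligned}
$$
All these values are nonnegative. Let $f_\pm(\tau)\in\mathbb R^q$ have entries $(Z_{j,\pm}(\tau+1)-Z_{j,\pm}(\tau))/N$. These vectors are $N$-periodic.

Call $(j,\pm)$ *active* at $\tau$ if $\pm v_j(\tau)>0$. Exactly one index of each pair is active. The four constant columns make $(j,-)$ inactive at $\tau\equiv-1,0,3,4$. Consequently:

- **(P1)** The entries of $f_\pm(\tau)$ at active indices vanish.
- **(P2)** If $\tau\not\equiv0$, active indices have $Z\ge\tau$ and inactive ones have $Z\le\tau-1$.
- **(P3)** If $\tau\equiv0$, all false indices have $Z=\tau$, and the active ones are the $(j,+)$.

Let $C$ be the $q\times N$ matrix with columns $C_i=f_+(i)-f_-(i)$. Writing $w_j=v_j-\chi$, we have $NC_{ji}=w_j(i+1)-w_j(i)$. The sequence $w_j$ is periodic, sums to zero over a period, and vanishes at $0$. Summation by parts gives
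$$\sum_iC_i=0,\qquad\sum_i i\,C_i=0.\tag{6}$$
The even and odd columns of $(v_j(i))_{j,i}$ form matrices of norms at most $\|\Omega\|$ and $2\|\Omega\|$. Hence
$$\|C\|\le\frac2N\big(\sqrt{30q}+\sqrt{2q}\big)\le\frac{14\sqrt k}N\le\frac\delta4.$$

### C.2 The Matrix

For statement 1, set $L=1$ and $\mu=0\in\mathbb R^N$. For statement 2, set $L=3\sqrt N/\delta$ and $\mu_i=(1-i/N)/L$. In both cases $\|\mu\|\le\delta/3$, and $C\mu=0$ by (6).

Let $d_i>0$ solve
$$d_i^{-1}+\|C_i\|^2d_i^{-2}+\mu_i^2=1.$$
Then $d_i\ge1$ and $d_i^{-1}\ge1-\frac1{16}-\frac19$, so $d_i\le5/4$. Put $\Delta=\operatorname{diag}(d)$, $\tilde C=C\Delta^{-1}$ and $K=\tilde C^\top\tilde C+\mu\mu^\top$. In the blocks $(o,\ \{0,\dots,N-1\},\ +,\ -)$, define
$$
G=\begin{pmatrix}1&-\mu^\top&0&0\\-\mu&\Delta^{-1}+K&\tilde C^\top&-\tilde C^\top\\0&\tilde C&I&0\\0&-\tilde C&0&I\end{pmatrix},\qquad
x^*=\begin{pmatrix}L+\mu^\top d\\d\\0\\0\end{pmatrix}.
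$$
The diagonal of $G$ equals $1$. The second diagonal block of $G-I$ is $K-\operatorname{diag}K$. Its norm is at most $\|K\|$, since both terms lie between $0$ and $\|K\|I$. Thus
$$\|G-I\|\le\|C\|^2+\|\mu\|^2+\|\mu\|+\sqrt2\|C\|\le\delta.$$
We take $A=G^{1/2}$.

The vector $x^*$ has $N+1$ nonzero entries, all at least $1$. For statement 1, they are at most $5/4$. For statement 2, $\|x^*\|\le L+(1+\|\mu\|)\|d\|\le5\sqrt N/\delta$, so $\delta^3\|x^*\|^2\le1500\sqrt k$.

Define
$$h^i=\big(\mu_id_i,\ d_i\mathbf 1_{\{i\}},\ f_-(i),\ f_+(i)\big),\qquad h^o=\big(1+\mu^\top\Delta\mu,\ \Delta\mu,\ 0,\ 0\big).$$
Block multiplication, with $C\mathbf 1=C\mu=0$, gives
$$
Gh^i=\big(0,\mathbf 1_{\{i\}},f_+(i),f_-(i)\big),\qquad Gh^o=(1,0,0,0),\qquad Gx^*=(L,\mathbf 1-L\mu,0,0).\tag{7}
$$

### C.3 End of the Proof of Theorem 4.5

The normal equations give the following rule: if $h=x^*$ outside $S^t$ and $Gh=0$ on $S^t$, then $x^t=x^*-h$ and $g^t=Gh$.

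Suppose that
$$\mathcal X^t=\frac\eta N\big(Y,Z(\tau)\big)\quad\text{for some }Y\ge0\text{ and some integer }\tau\ge0.\tag{8}$$
Let $i=\tau\bmod N$, so that $Z_i(\tau)=\tau$. Let $R$ consist of the active indices and $\{0,\dots,N-1\}\setminus\{i\}$. It has $k-1$ elements. By (P2), (P3) and the order of the indices, every element of $R$ outranks $i$, and $i$ outranks every inactive index. There are two cases.

- **$Y>\tau$.** Then $S^t=R\cup\{o\}$, and $i$ is missed. By (P1) and (7), the rule applies to $h^i$. So $\mathcal X^{t+1}=\frac\eta N(Y,Z(\tau+1))$.
- **$Y\le\tau$.** Then $S^t=R\cup\{i\}$, and $o$ is missed. The rule applies to a positive multiple of $h^o$. So $Y$ increases and nothing else changes.

The form (8) is therefore preserved, and a true index is missed at every step. Statement 1 follows by taking $\mathcal X^0=\frac\eta N(0,Z(0))$.

For statement 2, start from $\mathcal X^0=0$. Since $2q+1\ge k$, the set $S^0$ contains only false indices and the index $0$. It misses $o$, and $Gx^*$ vanishes on it by (7). The rule with $h=x^*$ gives
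$$\mathcal X^1=\eta Gx^*=\frac\eta N\big(NL,Z(0)\big),$$
which has the form (8). ∎

### C.4 Proof of Corollary 4.6

We have $p>k/2$, $\rho\le2\sqrt s$, $\lambda\le s^{-1/4}$ and $60\lambda\ge120/\sqrt k$.

1. Both $\Lambda\le\sqrt2s^{1/4}$ and $s/\sqrt p$ are at most $\sqrt2/\lambda$, so Theorem 4.1 applies. For failure, use statement 1 of Theorem 4.5 with $\delta=60\lambda$.

2. The left side of (2) is at most $\frac78\sqrt s+\frac{88}{4096}\sqrt k\le\sqrt{k/2}$, so Theorem 4.2 applies. If $\delta=8\lambda^{1/3}<1$, then $\delta\ge60\lambda$. Statement 2 of Theorem 4.5 then gives an $s$-sparse counterexample with $\|x^*\|^2\le1500s/512<4s$.

3. Apply Theorem 4.3 with $T=\lfloor\log_8(2\sqrt s)\rfloor+1\le\frac43+\frac16\log_2s$. Here $(2\varepsilon)^T\rho<1$, $4\varepsilon^2\eta^2\|x^*\|^2\le s$ and $2sT<k$. ∎
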